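# A Local Partitioning Algorithm with a Sublogarithmic Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized local partitioning algorithm that uses heat kernel pagerank to round a semidefinite program. Fix $\varepsilon>0$, and let $S$ be a set of volume at most $s$ and Cheeger ratio $h$ in an unweighted graph. We show that vertices making up at least half the volume of $S$ are seeds from which the algorithm finds, in time polynomial in $s$, a set of volume at most $(1+\varepsilon)s$ and Cheeger ratio $O_\varepsilon(h\log^{3/4}s)$. With the same factor $1+\varepsilon$ in the size, we obtain $O_\varepsilon(\log^{3/4}n)$-approximations for small-set expansion and for partitioning an $n$-vertex graph into parts of bounded size. These hold for every size bound. For size bounds such as $\sqrt n$, the previous ratio for both problems was $O(\log n)$.

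## 1. Introduction

A local partitioning algorithm works inside a graph that is too large to read. It receives a seed vertex and a target volume $s$, and it learns about the graph by asking for degrees and neighbors. If the seed is a typical vertex of a set with volume at most $s$ and Cheeger ratio $h$, we would like the algorithm to return a set that is nearly as good in both respects. Its running time should depend on $s$ and not on the size of the graph.

This problem was introduced in [Spielman and Teng 04]. The PageRank algorithm of [Andersen et al. 06] finds a set of volume $O(s)$ and Cheeger ratio $O(\sqrt{h\log s})$; see [Li et al. 26] for recent progress on its running time. If the volume may grow to $s^{1+\delta}$, the ratio $O(\sqrt{h/\delta})$ is possible [Kwok and Lau 12, Oveis Gharan and Trevisan 12]. For targets that are well connected internally, the ratio $O(h)$ was obtained in [Orecchia and Zhu 14]. That paper also raised the question of a polylogarithmic approximation without such an assumption.

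Our starting point is [Chung 09], which proposed using the heat kernel to remove the factor $\sqrt{\log s}$ while keeping the volume $O(s)$. The argument there uses the assertion (its Lemma 3.1) that the second Dirichlet eigenvalue of a set is at least twice the first. This does not hold in general: two adjacent vertices of a $d$-regular graph have Dirichlet eigenvalues $1\pm1/d$. Moreover, a polynomial-time algorithm with ratio $O(\sqrt h)$ and volume $O(s)$ for all $h$ would refute the small-set expansion hypothesis of [Raghavendra and Steurer 10]. We use no result of [Chung 09], but we pursue its question: how much of the logarithm can the heat kernel remove if the volume must stay close to $s$?

The logarithm is an obstacle even for algorithms that read the whole graph. The *small-set expansion* problem asks for a set of at most $s$ vertices with the least boundary per vertex. In a graph with $n$ vertices it can be approximated within $O(\log n)$ [Räcke 08]. If the size may exceed $s$ by a factor $1+\varepsilon$, it can be approximated within $O_\varepsilon(\sqrt{\log n\log(n/s)})$ [Bansal et al. 14], which extends the bound of [Arora et al. 09] for sets of linear size. Related guarantees appear in [Raghavendra et al. 10, Anand et al. 24]. For $s=\sqrt n$, none of these gives a worst-case ratio $o(\log n)$. The situation is the same for partitioning a graph into parts of size $s$ [Even et al. 99, Krauthgamer et al. 09]. The relaxation used in the latter paper has an integrality gap of order $\log n$ in this range.

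In this paper we go below the logarithm, both globally and locally. Allowing a factor $1+\varepsilon$ in the size, we approximate both global problems within
$$O_\varepsilon\big(\sqrt{\log n}\,\log^{1/4}s\big)$$
in randomized polynomial time (Theorem 6.1 and Corollary 6.2). For unweighted graphs we give a local algorithm that finds a set of volume at most $(1+\varepsilon)s$ and Cheeger ratio
$$O_\varepsilon\big(h\log^{3/4}s\big),$$
with no assumption on the structure of the target (Theorem 7.3). This improves on $\sqrt{h\log s}$ throughout the range in which that bound is nontrivial. It gives the bound $O(\sqrt h)$ sought in [Chung 09] whenever $h\le\log^{-3/2}s$. The running time is polynomial in $s$, but it is not nearly linear.

The main step is to run the heat equation on a graph whose edge lengths come from a Euclidean embedding of a semidefinite solution. As in [Chung 09], we compare a lower bound and an upper bound for heat kernel pagerank. Running for time $t$ produces sets of volume $se^{O(t)}$, at a cost of order $\sqrt{(\log s)/t}$ per unit of edge length. Intersecting such a set with a random Euclidean ball removes the excess volume, at a cost of order $\sqrt t$. Both costs are charged to the same edge lengths, so they add rather than multiply. We take $t$ of order $\sqrt{\log s}$.

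Several ingredients come from earlier work. Trading the duration of a walk against the volume of the output goes back to [Arora et al. 10, Kwok and Lau 12, Oveis Gharan and Trevisan 12]. Our displacement estimate is the Markov type inequality for Hilbert space [Ball 92]. The random ball plays the role of the orthogonal separators of [Chlamtac et al. 06, Bansal et al. 14]. The local exploration uses a push–relabel rule in which capacities grow with the labels, as in [Wang et al. 17].

## 2. Preliminaries

Let $G=(V,E)$ be a graph with edge weights $c_e>0$ and vertex weights $d_v\ge1$. We write $\mathrm{vol}(S)=\sum_{v\in S}d_v$, and $f(S)=\sum_{v\in S}f_v$ for any function $f$ on the vertices. The set of edges inside $S$ is $E(S)$. The total weight of the edges between disjoint sets $A$ and $B$ is $e(A,B)$, and $|\partial S|=e(S,V\setminus S)$. The *Cheeger ratio* of $S$ is
$$h_S=\frac{|\partial S|}{\mathrm{vol}(S)}.$$
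In an *unweighted* graph, $c_e=1$ and $d_v$ is the degree of $v$. Then $h_S$ is the usual conductance for sets with at most half of the total volume.

Logarithms are natural unless a base is shown. As is customary, we describe the algorithms in exact real arithmetic. We treat solving a semidefinite program, exponentiating a matrix and sampling a Gaussian vector as polynomial-time operations.

We need heat kernel pagerank with general weights. Let $R$ be a finite set with weights $m_v\ge1$ and symmetric conductances $w_{uv}\ge0$. Define
$$(Lf)(u)=\frac1{m_u}\sum_v w_{uv}\big(f(u)-f(v)\big),\qquad \langle f,g\rangle=\sum_v m_vf(v)g(v).$$
The operator $L$ is self-adjoint, and
$$\mathcal E(f):=\langle f,Lf\rangle=\sum_{\{u,v\}}w_{uv}\big(f(u)-f(v)\big)^2 .$$
The heat kernel $H_t=e^{-tL}$ is a stochastic matrix with $m_uH_t(u,v)=m_vH_t(v,u)$. The *heat kernel pagerank* with seed $u$ is the distribution $\rho_{t,u}(v)=H_t(u,v)$. Its density $p_t(v)=\rho_{t,u}(v)/m_v$ satisfies
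$$\frac{\partial}{\partial t}p_t=-Lp_t. \tag{2.1}$$

Let $Z_0$ be a random vertex with distribution $m_v/m(R)$, and let $Z_t$ be drawn from $\rho_{t,Z_0}$.

**Lemma 2.1.** *Let $x_v$ and $y_v$, for $v\in R$, be vectors in Euclidean space, with the $x_v$ not all zero.*

(i) $\displaystyle \mathbb E\|y_{Z_0}-y_{Z_t}\|^2\le\frac{2t}{m(R)}\sum_{\{u,v\}}w_{uv}\|y_u-y_v\|^2$.

(ii) *For $t\ge t_0>0$, the function $Q(t)=\mathbb E(x_{Z_0}\cdot x_{Z_t})$ satisfies*
$$\frac{Q(t)}{Q(0)}\ge\left(\frac{Q(t_0)}{Q(0)}\right)^{t/t_0}.$$

*Proof.* For a real function $f$ we have
$$\mathbb E\big(f(Z_0)-f(Z_t)\big)^2=\frac{2\langle f,(I-H_t)f\rangle}{m(R)}\le\frac{2t\,\mathcal E(f)}{m(R)},$$
since $1-e^{-t\lambda}\le t\lambda$ for every eigenvalue $\lambda$ of $L$. Summing over the coordinates of $y$ gives (i).

Expanding the coordinates of $x$ in eigenfunctions of $L$ gives $Q(t)/Q(0)=\sum_i a_ie^{-t\lambda_i}$, where $a_i\ge0$ and $\sum_ia_i=1$. Thus (ii) follows from Jensen's inequality. □

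A finite metric has *negative type* if it has the form $\ell(u,v)=\|x_u-x_v\|^2$ for some Euclidean vectors $x_v$. We use the following single-scale embedding theorem, which builds on [Arora et al. 09]. It is due to [Chawla et al. 08]; see also [Arora et al. 08].

**Theorem 2.2.** *There is an absolute constant $C_0$ with the following property. For every metric $\ell$ of negative type on at most $n$ points, where $n\ge2$, and every $\Delta>0$, there is a map $\varphi_\Delta$ into Euclidean space such that*
$$\|\varphi_\Delta(u)-\varphi_\Delta(v)\|\le\ell(u,v)\quad\text{for all }u,v,$$
$$\|\varphi_\Delta(u)-\varphi_\Delta(v)\|\ge\frac{\Delta}{C_0\sqrt{\log n}}\quad\text{if }\Delta\le\ell(u,v)\le2\Delta .$$

Given $\eta>0$, take the direct sum of the maps $C_0\sqrt{\log n}\,\varphi_\Delta/\Delta$ over $\Delta=\eta,2\eta,4\eta,\dots$. We obtain vectors $y_v$ with
$$\|y_u-y_v\|\le\frac{2C_0\sqrt{\log n}}{\eta}\,\ell(u,v),\qquad \|y_u-y_v\|\ge1\ \text{ if }\ell(u,v)\ge\eta. \tag{2.2}$$
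After squaring, these conditions are linear in the Gram matrix of the $y_v$. Such vectors can therefore be found in $\mathbb R^n$ by semidefinite programming.

## 3. A Semidefinite Program with a Dirichlet Boundary Condition

In Sections 3–6 we consider the following problem. We are given a set $U\subseteq V$ of at most $n$ vertices, where $n\ge2$, together with the edges meeting $U$. We are also given a number $s\ge2$ and *rewards* $\omega_v\ge0$ for $v\in U$. We wish to approximate
$$\phi^*=\min\left\{\frac{|\partial S|}{\omega(S)}:\ S\subseteq U,\ \mathrm{vol}(S)\le s,\ \omega(S)>0\right\},$$
assuming that some such set exists. The Cheeger ratio is the case $\omega=d$. Fix $0<\varepsilon\le1$ and put $\eta=\varepsilon/4$.

If $\phi^*=0$, then some connected component of $G$ contained in $U$ is optimal, and we can find it directly. So assume that $\phi^*>0$, and fix an optimal set $S$.

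Multiplying all rewards by a constant does not affect approximation ratios. We may therefore assume that
$$20s\le\omega(S)\le40s. \tag{3.1}$$
Indeed, $\omega(S)$ lies between $\omega_v$ and $n\omega_v$ for some $v$, so one of $O(n\log n)$ explicit scalings satisfies (3.1). The algorithm tries all of them and keeps the best output of volume at most $(1+\varepsilon)s$.

Our program has a vector $z_v$ for each $v\in U$, with the boundary condition $z_v=0$ for $v\notin U$. It minimizes
$$\sum_{\{u,v\}\in E}c_{uv}\|z_u-z_v\|^2$$
subject to the triangle inequalities for squared distances on $\{z_v:v\in U\}\cup\{0\}$, and to
$$\sum_{v\in U}d_v\,z_u\cdot z_v\le s\|z_u\|^2,\qquad \sum_{v\in U}\omega_v\,z_u\cdot z_v\le40s\|z_u\|^2\qquad(u\in U), \tag{3.2}$$
$$\sum_{v\in U}\omega_v\|z_v\|^2=1,\qquad \sum_{v\in U}d_v\|z_v\|^2\le\frac1{20}. \tag{3.3}$$
It will be important that (3.2) counts all inner products, including very small ones.

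Assigning one vector of squared length $1/\omega(S)$ to every vertex of $S$, and zero to the other vertices, gives a feasible solution of value $\phi^*$. Let $\phi$ be the larger of the optimal value of the program and $\min_e c_e/(40s)$, where $e$ ranges over the edges meeting $U$. Then $0<\phi\le\phi^*$.

The triangle inequalities involving the origin give
$$z_u\cdot z_v\ge0,\qquad \big|\|z_u\|^2-\|z_v\|^2\big|\le\|z_u-z_v\|^2. \tag{3.4}$$
From now on we write
$$m_v=d_v+\omega_v,\qquad\sigma=52s,\qquad\kappa=\frac{11C_0\sqrt{\log n}}{\eta}\,\phi .$$

**Lemma 3.1.** *In polynomial time we can find a nonempty set $X\subseteq U$, vectors $x_v,y_v$ for $v\in X$, and lengths $l_e>0$ for $e\in E(X)$, with the following properties. Call $u,v\in X$* near *if $\|y_u-y_v\|<1$.*

(a) $|\partial X|\le5\phi\,\omega(X)/\eta$ *and* $\mathrm{vol}(X)\le\omega(X)/4$.

(b) *For all $u,v\in X$ we have $0\le x_u\cdot x_v\le5/4$. For all $u\in X$ we have $\sum_{v\in X}m_v\,x_u\cdot x_v\le\sigma$.*

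(c) *If $u$ and $v$ are near, then $x_u\cdot x_v\ge7/8$. The vertices near any given vertex have total volume at most $(1+2\eta)s$.*

(d) $l_{uv}\ge\|y_u-y_v\|$ *for every edge of $E(X)$, and* $\sum_{e\in E(X)}c_el_e\le\kappa\,\omega(X)$.

*Proof.* Take an optimal solution of the program. For $a>0$, let
$$X_a=\{v:\ a\le\|z_v\|^2<(1+\eta)a\}.$$
A vertex $v$ belongs to $X_a$ exactly when $a$ lies in the interval $J_v=(\|z_v\|^2/(1+\eta),\,\|z_v\|^2]$. By (3.3),
$$\int_0^\infty\omega(X_a)\,da=\frac{\eta}{1+\eta},\qquad\int_0^\infty\mathrm{vol}(X_a)\,da\le\frac{\eta}{20}.$$
By (3.4), the symmetric difference of $J_u$ and $J_v$ has length at most $2\|z_u-z_v\|^2$. Also, $\int_{J_v}da/a\le\eta$. Therefore the function
$$\Psi(a)=\eta|\partial X_a|+\frac1a\sum_{\{u,v\}\in E(X_a)}c_{uv}\|z_u-z_v\|^2+20\phi\,\mathrm{vol}(X_a)$$
satisfies
$$\int_0^\infty\Psi(a)\,da\le2\eta\phi+\eta\phi+\eta\phi\le5\phi\int_0^\infty\omega(X_a)\,da .$$
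Hence $\Psi(a)\le5\phi\,\omega(X_a)$ for some $a$ with $X_a\neq\emptyset$. It suffices to try the endpoints of the intervals $J_v$. Put $X=X_a$ and $x_v=z_v/\sqrt a$. The first and third terms of $\Psi$ give (a).

We have $1\le\|x_v\|^2\le1+\eta\le5/4$. Together with (3.2) and (3.4), this gives (b).

Choose the vectors $y_v$ as in (2.2) for the metric $\|x_u-x_v\|^2$, treating equal vectors as one point. If $u$ and $v$ are near, then $\|x_u-x_v\|^2<\eta$, so $x_u\cdot x_v\ge1-\eta/2\ge7/8$. By (3.2), the vertices near $u$ have volume at most
$$\frac{(1+\eta)s}{1-\eta/2}\le(1+2\eta)s.$$
This proves (c).

Finally, (2.2) and the second term of $\Psi$ give
$$\sum_{\{u,v\}\in E(X)}c_{uv}\|y_u-y_v\|\le\frac{10}{11}\kappa\,\omega(X).$$
Set $l_{uv}=\|y_u-y_v\|+\zeta$, where $\zeta>0$ is chosen so that $\zeta\sum_{e\in E(X)}c_e\le\kappa\,\omega(X)/11$. Then (d) holds. □

## 4. A Lower Bound for Heat Kernel Pagerank

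Let $R\subseteq X$ satisfy $m(R)\ge m(X)/2$. We consider the heat kernel on $R$ with vertex weights $m_v$ and conductances
$$w_e=\frac{c_e}{\kappa\,l_e}\qquad(e\in E(R)).$$
All other conductances are zero, so no heat leaves $R$.

For a seed $u$, the function $v\mapsto x_u\cdot x_v$ serves as a fractional version of a target set containing $u$. We show that, for some seed, this target retains an amount of heat that is at least exponentially small in $t$. The rate is an absolute constant.

**Theorem 4.1.** *For every $t\ge1$, there is a vertex $u\in R$ such that*
$$\sum_{v\in R}\rho_{t,u}(v)\,x_u\cdot x_v\ge e^{-12t}.$$

*Proof.* By Lemma 3.1(d),
$$\sum_{\{u,v\}\in E(R)}w_{uv}\|y_u-y_v\|^2\le\frac1\kappa\sum_{e\in E(X)}c_el_e\le m(X)\le2m(R).$$
Lemma 2.1(i) with $t_0=1/16$ gives $\mathbb E\|y_{Z_0}-y_{Z_{t_0}}\|^2\le1/4$. Thus $Z_0$ and $Z_{t_0}$ are near with probability at least $3/4$.

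Let $Q(t)=\mathbb E(x_{Z_0}\cdot x_{Z_t})$. By Lemma 3.1(b) and (c),
$$Q(t_0)\ge\frac34\cdot\frac78,\qquad\frac78\le Q(0)\le\frac54 .$$
In particular, $Q(t_0)/Q(0)\ge1/2$. Lemma 2.1(ii) now gives
$$Q(t)\ge\frac78\,2^{-16t}\ge e^{-12t}\qquad(t\ge1).$$
Since $Q(t)$ is a weighted average over $u$ of the sum in the statement, the theorem follows. □

The vectors $x_v$ may have very large energy with respect to the conductances $w_e$. The proof avoids this quantity. It uses the vectors $y_v$ for a short time, and then uses convexity to pass to long times.

## 5. An Upper Bound for Heat Kernel Pagerank and a Sweep

Keep $R$ and its heat kernel as in Section 4. Fix a seed $u$ and a threshold $\theta>0$. For $r\ge0$, put
$$p_r(v)=\frac{\rho_{r,u}(v)}{m_v},\qquad f_r=\max\{p_r-\theta,0\},\qquad N(r)=\langle f_r,f_r\rangle .$$

**Lemma 5.1.** *We have $N(0)\le1$. For every $r\ge0$,*
$$m(\operatorname{supp}f_r)\le\frac1\theta,\qquad N'(r)\le-2\,\mathcal E(f_r),$$
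*and*
$$\sum_{v\in R}\rho_{r,u}(v)\,x_u\cdot x_v\le\theta\sigma+\sqrt{2\sigma N(r)}. \tag{5.1}$$

*Proof.* We have $N(0)\le1/m_u\le1$. The bound on the support follows from $\sum_vm_vp_r(v)=1$.

The function $N$ is continuously differentiable, and (2.1) gives
$$N'(r)=-2\langle f_r,Lp_r\rangle=-2\sum_{\{v,v'\}}w_{vv'}\big(f_r(v)-f_r(v')\big)\big(p_r(v)-p_r(v')\big).$$
This is at most $-2\mathcal E(f_r)$, because $f_r$ is a nondecreasing $1$-Lipschitz function of $p_r$.

Let $q(v)=x_u\cdot x_v$. By Lemma 3.1(b), we have $q\ge0$, $\langle q,1\rangle\le\sigma$ and $\langle q,q\rangle\le2\sigma$. Since $p_r\le\theta+f_r$, the Cauchy–Schwarz inequality gives (5.1). □

We now combine the two bounds at the time
$$t=\sqrt{\log(8\sigma)}.$$
Note that $t\ge2$. For $v\in X$, let $b_v$ be the sum of $c_el_e$ over the edges $e\in E(X)$ containing $v$. By Lemma 3.1(d), we have $b(X)\le2\kappa\,m(X)$.

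**Theorem 5.2.** *Let $R\subseteq X$ satisfy $m(R)\ge m(X)/2$. A sweep of heat kernel pagerank on $R$ finds, in polynomial time, a nonempty set $A\subseteq R$ with*
$$m(A)\le2\sigma e^{12t},\qquad e(A,R\setminus A)\le2\sqrt t\,\big(\kappa\,m(A)+b(A)\big).$$

*Proof.* Take the seed $u$ of Theorem 4.1, which we find by trying all vertices of $R$. Let $\theta=e^{-12t}/(2\sigma)$. By (5.1),
$$N(t)\ge\frac{e^{-24t}}{8\sigma}=e^{-t^2-24t}.$$
Thus $N$ is positive on $[0,t]$, and the average of $-N'/N$ over this interval is at most $t+24$.

We can find a time $r\in[0,t]$ with $-N'(r)/N(r)\le t+25$ by bisection, always keeping the half with the smaller average. Polynomially many halvings suffice, since $N'/N$ has Lipschitz constant at most $8\|L\|^2/N(t)^2$. By Lemma 5.1, the nonzero function $f=f_r$ satisfies
$$\mathcal E(f)\le\frac{t+25}{2}\langle f,f\rangle\le8t\langle f,f\rangle .$$

By the Cauchy–Schwarz inequality, with the edge sums taken over $E(R)$,
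$$
\begin{aligned}
\sum c_{vv'}\big|f(v)^2-f(v')^2\big|
&\le\Big(\sum\frac{c_{vv'}}{l_{vv'}}\big(f(v)-f(v')\big)^2\Big)^{1/2}\Big(\sum c_{vv'}l_{vv'}\big(f(v)+f(v')\big)^2\Big)^{1/2}\\
&\le\Big(8t\kappa\sum_vm_vf(v)^2\Big)^{1/2}\Big(2\sum_vb_vf(v)^2\Big)^{1/2}\\
&\le2\sqrt t\sum_v(\kappa m_v+b_v)f(v)^2 .
\end{aligned}
$$
For the level sets $A_\lambda=\{v\in R:f(v)^2>\lambda\}$, this says that
$$\int_0^\infty e(A_\lambda,R\setminus A_\lambda)\,d\lambda\le2\sqrt t\int_0^\infty\big(\kappa\,m(A_\lambda)+b(A_\lambda)\big)\,d\lambda .$$
Some nonempty level set therefore satisfies the second inequality of the theorem. It lies in the support of $f$, so it also satisfies the first. □

The term $b(A)$ may be large for an individual set. We control it by repeating the sweep.

**Corollary 5.3.** *In polynomial time we can find disjoint sets $A_1,\dots,A_k\subseteq X$, each of volume at most $2\sigma e^{12t}$, such that*
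$$\sum_i\omega(A_i)\ge\frac38\,\omega(X),\qquad\sum_i|\partial A_i|\le\Big(\frac{5\phi}{\eta}+15\sqrt t\,\kappa\Big)\omega(X).$$

*Proof.* Start with $R_1=X$. As long as $m(R_i)\ge m(X)/2$, take $A_i\subseteq R_i$ from Theorem 5.2 and put $R_{i+1}=R_i\setminus A_i$. The volume bound follows from $d_v\le m_v$.

When the process stops, Lemma 3.1(a) gives
$$\sum_i\omega(A_i)\ge\frac{m(X)}2-\mathrm{vol}(X)=\frac{\omega(X)-\mathrm{vol}(X)}2\ge\frac38\,\omega(X).$$

Since the sets $A_i$ are disjoint,
$$\sum_ie(A_i,R_{i+1})\le2\sqrt t\,\big(\kappa\,m(X)+b(X)\big)\le6\sqrt t\,\kappa\,m(X).$$
An edge of $E(X)$ that leaves some $A_i$ is counted in this sum when the first of its ends is removed. It leaves at most two of the sets. An edge leaving $X$ leaves at most one of them. Hence
$$\sum_i|\partial A_i|\le|\partial X|+12\sqrt t\,\kappa\,m(X).$$
Now apply Lemma 3.1(a), which also gives $m(X)\le5\omega(X)/4$. □

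## 6. Reducing the Volume

The volumes of the sets $A_i$ may exceed $s$ by a factor $e^{O(t)}$. We remove this factor by intersecting one of them with a random ball in the space of the vectors $y_v$.

**Theorem 6.1.** *Let $U$, $n$, $s$, $\omega$ and $\phi^*$ be as in Section 3, and let $0<\varepsilon\le1$. A randomized polynomial-time algorithm finds, with probability at least $1/2$, a set $T\subseteq U$ with $\omega(T)>0$ such that*
$$\mathrm{vol}(T)\le(1+\varepsilon)s,\qquad\frac{|\partial T|}{\omega(T)}\le\frac C\varepsilon\sqrt{\log n}\,\Big(\log^{1/4}s+\sqrt{\log(2/\varepsilon)}\Big)\phi^* .$$
*Here $C$ is an absolute constant.*

*Proof.* Define $\tau>0$ by
$$2\sigma e^{12t}e^{-\tau^2/8}=\frac{\eta s}4,\qquad\text{that is,}\qquad\tau^2=96t+8\log(416/\eta). \tag{6.1}$$
For $v\in X$, let $\gamma_v$ be the Gaussian density on $\mathbb R^n$ with mean $\tau y_v$ and identity covariance. Let $D_v\subseteq\mathbb R^n\times(0,\infty)$ be the region under the graph of $\gamma_v$. It has Lebesgue measure $1$. Writing $a=\tau\|y_u-y_v\|$, we have
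$$|D_u\triangle D_v|=\int|\gamma_u-\gamma_v|=\frac2{\sqrt{2\pi}}\int_{-a/2}^{a/2}e^{-r^2/2}\,dr\le a, \tag{6.2}$$
$$|D_u\cap D_v|\le\int\sqrt{\gamma_u\gamma_v}=e^{-a^2/8}. \tag{6.3}$$

Take the sets of Corollary 5.3, and let $\Omega=\sum_i\omega(A_i)$. Choose a vertex $u\in\bigcup_iA_i$ with probability $\omega_u/\Omega$, and let $A_i$ be the set containing it. Then choose $\xi$ uniformly from $D_u$, by drawing a Gaussian point and a uniform height above it. The algorithm returns
$$T=T_{i,\xi}=\{v\in A_i:\ \xi\in D_v\}.$$
This set contains $u$, so $\omega(T)>0$.

We first bound the volume. Given $u$, a vertex of $A_i$ that is not near $u$ belongs to $T$ with probability at most $e^{-\tau^2/8}$, by (6.3). By (6.1), the expected volume of such vertices in $T$ is at most $\eta s/4$. With probability at least $3/4$, their volume is at most $\eta s$. In that case Lemma 3.1(c) gives $\mathrm{vol}(T)\le(1+3\eta)s\le(1+\varepsilon)s$.

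We next bound the boundary. The pair $(i,\xi)$ has density $\omega(T_{i,\xi})/\Omega$, so
$$\mathbb E\,\frac{|\partial T|}{\omega(T)}\le\frac1\Omega\sum_i\int|\partial T_{i,\xi}|\,d\xi .$$
An edge $e$ with exactly one end in $A_i$ contributes $c_e$ to the $i$th integral. An edge with both ends in $A_i$ contributes at most $\tau c_el_e$, by (6.2). Corollary 5.3 and Lemma 3.1(d) therefore give
$$\mathbb E\,\frac{|\partial T|}{\omega(T)}\le\frac83\Big(\frac{5\phi}\eta+(15\sqrt t+\tau)\kappa\Big).$$
With probability at least $3/4$, the ratio is at most four times this bound.

Both events occur with probability at least $1/2$. The theorem follows from the definitions of $\kappa$, $t$ and $\tau$, since $\phi\le\phi^*$ and $\sqrt t=O(\log^{1/4}s)$. □

Repeating the last step $j$ times and keeping the best admissible set reduces the failure probability to $2^{-j}$. With $U=V$ and $d_v=\omega_v=1$, Theorem 6.1 is the approximation for small-set expansion stated in the introduction.

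General rewards allow us to cover the whole graph, by a reweighting procedure like that of [Bansal et al. 14].

**Corollary 6.2.** *Let $G$ be an edge-weighted graph on $n$ vertices, let $2\le s\le n$, and let $0<\varepsilon\le1$. Let $\mathrm{OPT}$ be the least weight of edges cut by a partition into parts of at most $s$ vertices. A randomized polynomial-time algorithm finds, with probability at least $1/2$, a partition into parts of at most $(1+\varepsilon)s$ vertices that cuts edges of total weight*
$$O_\varepsilon\big(\sqrt{\log n}\,\log^{1/4}s\big)\cdot\mathrm{OPT}.$$

*Proof.* Take $U=V$ and $d_v=1$. Let $D$ be the approximation ratio in Theorem 6.1, and put $J=\lceil\log_2n\rceil$. We build a list of sets. A vertex that lies in $j$ sets of the current list has reward $2^{-j}$ if $j<J$, and reward $0$ otherwise.

While $\omega(V)>0$, some part $S$ of the optimal partition has $|\partial S|/\omega(S)\le2\,\mathrm{OPT}/\omega(V)$. Theorem 6.1 then supplies a set $T$ of size at most $(1+\varepsilon)s$ with
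$$|\partial T|\le2D\,\alpha_T\,\mathrm{OPT},\qquad\text{where }\alpha_T=\frac{\omega(T)}{\omega(V)}>0.$$
We append $T$ to the list. There are at most $nJ$ steps, and by repetition all of them succeed with probability at least $3/4$.

Each step multiplies $\omega(V)$ by at most $1-\alpha_T/2$. Initially $\omega(V)=n$, and before the last step $\omega(V)\ge2^{-J}$. Hence
$$\sum_T\alpha_T\le2\log(n2^J)+1\le4J,\qquad\text{and so}\qquad\sum_T|\partial T|\le8JD\,\mathrm{OPT}.$$

At the end, every vertex lies in at least $J$ sets. Order the list at random, and assign each vertex to the first set containing it. An edge is cut only if the first set meeting it contains exactly one of its ends. This has probability at most $1/J$ times the number of listed sets that the edge leaves. The expected weight of the cut is therefore at most $8D\,\mathrm{OPT}$, and Markov's inequality completes the proof. □

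## 7. Local Exploration and a Local Partitioning Algorithm

In this section $G$ is unweighted and has no isolated vertices. It may be infinite, provided that all degrees are finite. We access it through degree and neighbor queries, and $s\ge2$ is an integer.

We shall find a set $U$ of volume polynomial in $s$ that contains a part of the target with nearly the same Cheeger ratio. Theorem 6.1 can then be applied with $\log n=O(\log s)$. We first identify the good seeds, using a minimization familiar from cut improvement [Lang and Rao 04].

**Lemma 7.1.** *Every finite nonempty set $S$ has a subset $K$ with $\mathrm{vol}(K)\ge\mathrm{vol}(S)/2$ such that*
$$e(A,V\setminus K)\le e(A,K\setminus A)+2h_S\,\mathrm{vol}(A)\qquad\text{for all }A\subseteq K. \tag{7.1}$$

*Proof.* If $h_S=0$, take $K=S$. Otherwise, let $K\subseteq S$ minimize $|\partial K|-2h_S\mathrm{vol}(K)$. Comparison with $S$ shows that the minimum is at most $-h_S\mathrm{vol}(S)$, which gives the volume bound. Comparison with $K\setminus A$ gives (7.1), because
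$$|\partial(K\setminus A)|=|\partial K|-e(A,V\setminus K)+e(A,K\setminus A).\qquad\square$$

The exploration starts from a seed $u$ with $d_u\le s$. Put $\Lambda=600s^4$. We maintain integer labels $z(v)$ and an integer flow $F(v,w)=-F(w,v)$ on the edges. Initially $z(u)=\Lambda$ and $F(u,w)=\Lambda$ for every neighbor $w$ of $u$. All other labels, and the flows on all other edges, are zero.

The *load* of a vertex $v\ne u$ is $g(v)=\sum_wF(w,v)$. We call $v$ *active* if $g(v)>d_v$ and $z(v)<\Lambda$. While there is an active vertex $v$, we perform one of two steps:

- If some neighbor $w$ has $z(w)<z(v)$ and $F(v,w)<z(v)$, we *push*: we increase $F(v,w)$ by one.
- Otherwise, we *relabel*: we increase $z(v)$ by one.

When no vertex is active, we return $U=\{v:z(v)\ge1\}$.

**Lemma 7.2.** *The exploration takes time polynomial in $s$, and $\mathrm{vol}(U)\le601s^5$. Suppose that $\mathrm{vol}(S)\le s$ and that the seed lies in the set $K$ of Lemma 7.1. Then $U\cap S$ contains a nonempty set $A$ with $h_A\le6h_S$.*

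*Proof.* No flow is pushed into the seed. The loads are therefore nonnegative and sum to $\Lambda d_u$. Once a vertex has been relabeled, its load never falls below its degree. Hence $\mathrm{vol}(U)\le(\Lambda+1)d_u\le601s^5$ at all times.

There are at most $601s^5\Lambda$ relabelings. The nonnegative quantity $\sum_{v\ne u}g(v)z(v)$ starts at zero. It increases by at most $\Lambda s$ in a relabeling and decreases by at least one in a push. Active vertices have degree less than $\Lambda s$. Thus the running time is polynomial in $s$.

Every edge $\{v,w\}$ satisfies
$$F(v,w)\le z(v), \tag{7.2}$$
$$F(v,w)\ge z(v)-1\qquad\text{if }z(v)\ge z(w)+2. \tag{7.3}$$
Inequality (7.2) is preserved by both steps, and (7.3) is clear for $v=u$. For $v\neq u$, consider the last relabeling of $v$. At that moment $w$ had a lower label than $v$ and no push was possible, so $F(v,w)\ge z(v)-1$. Since then the label of $w$ has remained lower, so $w$ has not pushed to $v$. This proves (7.3).

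Now consider the final labels. For $1\le j<\Lambda$, let
$$B_j=\{v\in K:z(v)>j\},\qquad o_j=e(B_j,V\setminus K).$$
Each $B_j$ contains $u$ and lies in $U\cap S$. Suppose, for a contradiction, that $h_{B_j}>6h_S$ for every $j$. Then $|\partial B_j|\ge1$. Moreover, (7.1) gives $o_j\le(|\partial B_j|-o_j)+|\partial B_j|/3$, so
$$o_j\le\tfrac23|\partial B_j|. \tag{7.4}$$

Define
$$I(j)=s+\sum_{\substack{\{v,w\}\in E\\ v\in K,\ w\notin K}}\min\{z(v),j\}.$$
Then $I(j+1)-I(j)=o_j$ and $I(j)\ge j\,o_j$. Thus $I(j+1)\le(1+1/j)I(j)$ for every $j$.

Call $j$ *vacant* if no vertex of $K$ has label $j$. At most $s$ values are not vacant. If $j$ is vacant, then by (7.3) every edge from $B_j$ to $K\setminus B_j$ carries flow at least $j$. The vertices of $K\setminus B_j$ are inactive and have labels below $\Lambda$, so their total load is at most $s$. By (7.2), the flow from $K\setminus B_j$ to $V\setminus K$ is at most $I(j)-s-j\,o_j$. Conservation of flow gives $j\,e(B_j,K\setminus B_j)\le I(j)-j\,o_j$, that is,
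$$j\,|\partial B_j|\le I(j)\qquad\text{for vacant }j. \tag{7.5}$$
Together with (7.4), this gives $I(j+1)\le(1+\frac2{3j})I(j)$ for vacant $j$.

We have $I(s)\le s+s^2\le2s^2$. Therefore, for $s\le J<\Lambda$,
$$I(J)\le2s^2\Big(1+\frac1s\Big)^s\exp\Big(\frac23\sum_{j=s}^{J-1}\frac1j\Big)\le2e^{4/3}s^2\Big(\frac Js\Big)^{2/3}<8s^{4/3}J^{2/3}.$$
If $J$ is vacant, then $J\le I(J)$ by (7.5), and so $J<512s^4$. But one of the $s+1$ integers $\Lambda-s-1,\dots,\Lambda-1$ is vacant, and all of them exceed $512s^4$. This is a contradiction. □

The local algorithm runs the exploration and then applies Theorem 6.1 to $U$, with $\omega_v=d_v$. By Lemma 7.2, we may take $n=601s^5$, and $\phi^*\le6h_S$ for every seed in $K$. We have proved the following.

**Theorem 7.3.** *For each fixed $0<\varepsilon\le1$, there is a randomized local algorithm for unweighted graphs that takes a seed and an integer $s\ge2$, runs in time polynomial in $s$, and has the following property. Every nonempty set $S$ with $\mathrm{vol}(S)\le s$ has a subset $K$ with $\mathrm{vol}(K)\ge\mathrm{vol}(S)/2$ such that, from any seed in $K$, the algorithm returns with probability at least $1/2$ a nonempty set $T$ satisfying*
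$$\mathrm{vol}(T)\le(1+\varepsilon)s,\qquad h_T\le C_\varepsilon\,h_S\log^{3/4}s .$$
*The constant $C_\varepsilon$ depends only on $\varepsilon$.*

The algorithm does not need to know $h_S$. Its output lies in the explored set $U$, but it need not contain the seed or overlap $S$.

We remark that the exponent $3/4$ has two sources. The embedding contributes $1/2$, as it does for sparsest cut, and the balance between the sweep and the random ball contributes $1/4$. We do not know whether the second contribution can be removed. We also do not know whether the guarantee of Theorem 7.3 can be achieved in time nearly linear in $s$.
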